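# Corrections of Every Order to the Generalized Relative Entropy, and the Limit of Concentration under Noisy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study count vectors of unspecified sum under linear equality constraints whose data have Gaussian errors, with no limit on the number of categories or of constraints. Suppose that one count moves the data by at most $1/\tau$ standard deviations, that $\tau$ is large, and that the constraints fix the scale of the solution. Maximizing the generalized relative entropy, with the usual quadratic penalty, can then be wrong by a fraction of order $\tau^{-2}$ of the sum, however large the problem. We show that adding $k$ explicit terms to the entropy reduces this fraction to order $(C(k+1)/\tau^2)^{k+1}$, apart from fluctuations of Poisson size. Here $k+1\le\tau^2/C$, and $C$ depends only on how firmly the scale is fixed. The exponent $k+1$ is sharp. The best $k$ gives accuracy $e^{-c\tau^2}$, and no method can guarantee $e^{-40\tau^2}$, because at that accuracy concentration itself can fail. The added terms form the nodal expansion of plasma theory. Our main step bounds its remainder, with absolute constants, for every positive semidefinite interaction matrix with small diagonal and at every density.

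# Table of contents

1 Introduction · 2 The corrected entropies · 3 Relationship to I-divergence · 4 Concentration around the corrected maximum · 5 Large problems: the limit of concentration · 6 Examples · 7 Conclusion · Appendix A Proofs · Appendix B Proof of Lemma 3.1

# 1 Introduction

Oikonomou [Oik24], continuing [OG16] and [Oik17], defined a generalized relative entropy $G(x\|\mu)$ for count vectors and proved that it concentrates. If a linearly constrained problem keeps its structure while its data are scaled up, nearly all allocations of balls to bins have counts close to the maximizer of $G$. This extends the arguments of Jaynes [Jay82] and Csiszár [Csi84] to an unknown number of balls, and it supports the inference method called MAXGRENT.

The bounds of [Oik24] lose a factor exponential in the number $m$ of categories. Yet a traffic matrix or an image often becomes large by acquiring more cells and more measurements, while each count stays moderate. Do the counts still concentrate in such a problem, and if so, around what? We answer both questions for equality constraints with Gaussian errors.

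Let one ball move the data by at most $1/\tau$ standard deviations, and let $s^*$ be the sum of the MAXGRENT solution. In §2 we define corrected entropies $G+R_1+\dots+R_k$, and state the condition (2.5) that the constraints fix the scale. In §3 we prove the basic counting estimate, Theorem 3.2, which does not need that condition. In §4 we deduce our main result, Theorem 4.2. Under (2.5), and for $k+1\le\tau^2/C$, every bounded linear statistic of the counts lies within order

$$\big(C(k+1)/\tau^2\big)^{k+1}s^*+\sqrt{s^*}$$

of its value at the $k$th corrected solution. The constant $C$ does not depend on the number of categories or constraints. In §5 we show that the power of $\tau$ is exact for every $k$, and that the best relative accuracy any method can guarantee is $e^{-\Theta(\tau^2)}$. So MAXGRENT is the first member of a sequence of methods that reaches the limit of what can be inferred, up to the constant in the exponent. Examples are in §6.

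The terms $R_L$ are not new. They are the ring and nodal terms derived formally for electrolytes and plasmas by Mayer, Meeron and Abe [May50], [Mee58], [Abe59]. The first is also the analogue of the Gaussian factor of Barvinok and Hartigan [BH10]. The rigorous treatments of such expansions that we know assume low density [LP64], or use the structure of Coulomb systems [BF80], [Ken83]. Recent work on repulsive models controls fluctuations for one strong constraint [AKV24], [MS25], or under spectral conditions [CW26], [GSZ26].

What is new here, to our knowledge, is a remainder bound of every order that assumes nothing about density, dimension, geometry or symmetry. It holds even for problems in which two phases coexist, as in Theorem 5.3. We obtain it by showing that the truncated series nearly satisfies the equation for adding one ball. That equation has positive coefficients, so the errors can be summed without relying on cancellation.

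# 2 The corrected entropies

**Notation.** For $x\in\mathbb R^m_+$ we write $s=\sum_ix_i$, $\chi=x/s$ and $X=\operatorname{diag}(x)$. Products, exponentials and logarithms of vectors are element-wise. Further, $\nu!=\prod_i\nu_i!$, $y^\nu=\prod_iy_i^{\nu_i}$, $|\cdot|$ is the Euclidean norm, $e_j$ is a coordinate vector, and $\mathbf 1=(1,\dots,1)$. The I-divergence, of vectors or scalars, is $\mathcal D(x\|y)=\sum_i(x_i\ln(x_i/y_i)-x_i+y_i)$. Proofs are in the appendices.

## 2.1 Combinatorial setting, noisy constraints

As in [Oik24], balls are placed one at a time in an array of bins with $m$ columns of sizes $\mu_1,\dots,\mu_m$. We allow any real prior $\mu>0$. The number of realizations of a count vector $\nu$ with sum $n$, and the generalized relative entropy, are

$$\#_\mu\nu=\frac{n!}{\nu!}\mu^\nu,\qquad G(x\|\mu)=-\sum_ix_i\ln\frac{x_i}{\mu_i}+s\ln s.$$

Let $A$ be a real $\ell\times m$ matrix with columns $a_j$. The data $b$ equal $A\nu$ plus a standard Gaussian error; any nonsingular error covariance reduces to this by a linear change of the data. Weighting each allocation by its likelihood gives

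$$\Xi\triangleq\sum_{\nu\in\mathbb N^m}\#_\mu\nu\;e^{-|A\nu-b|^2/2},\qquad \Pr(\nu)\triangleq\Xi^{-1}\,\#_\mu\nu\;e^{-|A\nu-b|^2/2}.\tag{2.1}$$

This weighting, familiar from image reconstruction [GD78], takes the place of the hard tolerances of [Oik24]. Throughout, $\tau>0$ is a number such that

$$|a_j|^2\le\varepsilon\triangleq\tau^{-2}\quad\text{for all }j.\tag{2.2}$$

The norm of $A$ may be arbitrarily large.

**Example 2.1.** Let $\mu=\mathbf 1/m$. Each column has its own counter, which reads 4 and has standard deviation 2, so $\tau=2$. The vector $4\cdot\mathbf 1$ fits the data exactly and also maximizes $G$. Nevertheless, as $m\to\infty$ the average count under (2.1) tends to about $3.74$ (see §6).

## 2.2 Definition and basic properties

Put $Q\triangleq A^TA$ and

$$K(x)\triangleq A^T(I+AXA^T)^{-1}A=(I+QX)^{-1}Q,\qquad R_1(x)\triangleq-\tfrac12\ln\det(I+AXA^T).$$

By a *graph* $\Gamma$ we mean a loopless multigraph on $\{1,\dots,V\}$, with $e_{uv}$ edges between $u$ and $v$ and $E$ edges in all. Its *rank* is $E-V+1$, and its weight is

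$$c(\Gamma)=\frac{(-1)^E}{V!\prod_{u<v}e_{uv}!}.$$

It is *2-connected* if $V\ge2$, it is connected, and it stays connected when any one vertex is deleted.

For $L\ge2$ let $\mathcal G_L$ consist of the 2-connected graphs of rank $L$ with all degrees at least 3. These have $V\le2L-2$ and $E\le3L-3$. Define

$$R_L(x)\triangleq\sum_{\Gamma\in\mathcal G_L}c(\Gamma)\sum_{i_1,\dots,i_V=1}^m\ \prod_vx_{i_v}\prod_{u<v}K_{i_ui_v}(x)^{e_{uv}}.\tag{2.3}$$

For example, $R_2=-\frac1{12}\sum_{i,j}x_ix_jK_{ij}^3$. For fixed $L$ the number of terms is polynomial in $m$.

The *corrected entropy of order $k$* is $G+R^{(k)}$, where $R^{(k)}\triangleq R_1+\dots+R_k$ and $R^{(0)}\triangleq0$.

**Proposition 2.2.** *There is an absolute constant $C_0\ge1$ such that the following hold for every real $x^0>0$.*

1. *$R_L(0)=0$, and replacing $(x,A)$ by $(cx,A/\sqrt c)$, $c>0$, multiplies $R_L$ by $c^{1-L}$.*
2. *$R_L$ is holomorphic on the polydisc $|x_i-x_i^0|\le x^0_i/2$, and there $|\partial_jR_L|\le(C_0L\varepsilon)^L$ for all $j$.*
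3. *Let $P=\sum_Lc_LR_L$ be a finite complex combination, and let $\Lambda=\sum_L|c_L|(C_0L\varepsilon)^L$. If $|x_i-x^0_i|\le x^0_i/4$ for all $i$, then $\nabla^2P(x)X^0$ has operator norm at most $4\Lambda$, both for $\|v\|_\infty$ and for $(\sum_ix_i^0|v_i|^2)^{1/2}$.*

In particular, with $\Lambda_k\triangleq\sum_{L=1}^k(C_0L\varepsilon)^L$, the function $R^{(k)}$ is $\Lambda_k$-Lipschitz for $\|\cdot\|_1$ on $\mathbb R^m_+$. Its Hessian at $x>0$ lies between $-4\Lambda_kX^{-1}$ and $4\Lambda_kX^{-1}$.

## 2.3 Maximization

The method of order $k$ maximizes

$$\Phi_k(x)\triangleq G(x\|\mu)+R^{(k)}(x)-\tfrac12|Ax-b|^2,\qquad x\ge0.\tag{2.4}$$

Order 0 is MAXGRENT with noisy data.

Since $G$ is linear along rays, only the constraints can determine the number of balls. We say that *the scale is fixed with strength $\kappa\in(0,1]$* if $\Phi_0$ has a maximizer $x^*$ with sum $s^*\ge1$, and there is a $\zeta\in\mathbb R^\ell$ with

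$$|\zeta\cdot a_j|\le1\ \text{ for all }j,\qquad|\zeta|^2\le s^*,\qquad\zeta\cdot Ax^*\ge\kappa s^*.\tag{2.5}$$

In words, some combination of the data measures a bounded statistic whose mean per ball is at least $\kappa$, with error variance at most $s^*$. If the total itself is measured this accurately, then $\kappa=1$.

Taking $\zeta$ proportional to $Ax^*-b$ shows that (2.5) holds for some $\kappa>0$ whenever $s^*\ge1$ and $G(x^*\|\mu)\ne0$. It is thus a quantitative counterpart of the uniqueness condition in Lemma 2.6 of [Oik24].

**Lemma 2.3.** *Assume* (2.5). *Put $\gamma\triangleq\kappa^3/200$ and $U\triangleq\{x\ge0:\|x-x^*\|_1\le\kappa s^*/2\}$.*

1. *If $x\ge0$ and $\|x-x^*\|_1\ge\kappa s^*/2$, then $\Phi_0(x)\le\Phi_0(x^*)-5\gamma\|x-x^*\|_1$.*
2. *If $\Lambda_k\le\gamma$, then $\Phi_k$ has a unique maximizer $x^{(k)}$, which is positive and lies in $U$. On $U$ the function $\Phi_k$ is concave, and $\Phi_k(x)\le\Phi_k(x^{(k)})-\gamma\mathcal D(x\|x^{(k)})$.*

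Finding $x^{(k)}$ therefore remains a concave program.

# 3 Relationship to I-divergence

Dropping the factor $n!$ from $\#_\mu\nu$ gives independent Poisson counts, whose entropy is minus the I-divergence. We treat this case first. For $h\in\mathbb R^m$ let

$$Z(h)\triangleq\sum_\nu\frac{e^{h\cdot\nu-\nu^TQ\nu/2}}{\nu!}.$$

Adding one ball to column $j$ gives the identity

$$\partial_jZ(h)=e^{h_j-Q_{jj}/2}Z(h-Qe_j),\tag{3.1}$$

a form of the Kirkwood–Salsburg equation. Our approximation to $Z$ is

$$Z_k(h)\triangleq\exp\max_{x\ge0}\Big(h\cdot x+\sum_i(x_i-x_i\ln x_i)-\tfrac12x^TQx+R^{(k)}(x)\Big).\tag{3.2}$$

Set $C_1\triangleq100C_0$ and $\omega_k\triangleq(C_1(k+1)\varepsilon)^{k+1}$. The next lemma, proved in Appendix B, says that $Z_k$ satisfies (3.1) with a small relative error everywhere.

**Lemma 3.1.** *If $\omega_k<1$, then $Z_k$ is smooth, and for all $h$ and $j$*

$$e^{-\omega_k}\le\frac{\partial_jZ_k(h)}{e^{h_j-Q_{jj}/2}Z_k(h-Qe_j)}\le e^{\omega_k}.$$

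Building an allocation one ball at a time incurs this error once per ball. That leads to the basic estimate of the paper.

**Theorem 3.2.** *Assume* (2.2), *and let $k\ge0$ satisfy $\omega_k<1$. Let $y>0$ and $b$ be arbitrary, and let the $\nu_i$ be independent Poisson variables with means $y_i$. Then*

$$J_-\le\ln\mathbb E\,e^{-|A\nu-b|^2/2}\le J_+,$$

*where*

$$J_\pm\triangleq\max_{x\ge0}\Big(-\mathcal D(x\|y)+R^{(k)}(x)-\tfrac12|Ax-b|^2\pm\omega_k\|x\|_1\Big).$$

The only hypothesis concerns the effect of a single ball. In physical terms, $Q$ may be any positive semidefinite pair interaction with small diagonal, and the nodal expansion is accurate to $\omega_k$ per particle at every density.

**Remark 3.3.** The theorem holds for all $b$, so it can be integrated over $b$ in a polytope. This treats noisy inequality constraints, but the answer is an integral rather than a maximum. We do not pursue it here.

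# 4 Concentration around the corrected maximum

We now restore the factor $n!=\int_0^\infty t^ne^{-t}dt$. Let $\Xi(f)$ be the sum in (2.1) with an extra factor $e^{f\cdot\nu}$. Apply Theorem 3.2 with $y=t\mu e^f$, and use the identity

$$-\mathcal D(x\|y)+\sum_iy_i-t=G(x\|\mu)+f\cdot x-\mathcal D(s\|t).$$

It follows that, if $\omega_k<1$, then $\Xi(f)$ lies between the two integrals

$$\int_0^\infty\exp\max_{x\ge0}\big(\Phi_k(x)+f\cdot x\pm\omega_ks-\mathcal D(s\|t)\big)\,dt.\tag{4.1}$$

Locating a maximum to a given accuracy requires its value to the square of that accuracy. So we use (4.1) at order $2k+1$ to study $x^{(k)}$.

**Lemma 4.1.** *Assume* (2.5), *$\Lambda_{2k+1}\le\gamma/2$, and $\omega\triangleq\omega_{2k+1}\le\gamma/8$. Put $\beta\triangleq\Lambda_{2k+1}-\Lambda_k$ and $M\triangleq\Phi_{2k+1}(x^{(k)})$. There is a $C_2\ge1$, depending only on $\kappa$, such that for $\|f\|_\infty\le\gamma/4$*

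$$\begin{aligned}\ln\Xi(0)&\ge M+\tfrac12\ln s^*-2\omega s^*,\\ \ln\Xi(f)&\le M+\tfrac12\ln s^*+f\cdot x^{(k)}+C_2\Big(1+(\omega+\beta^2)s^*+\sum_jx_j^{(k)}f_j^2\Big).\end{aligned}$$

Subtracting these bounds controls the moment generating function of $\nu-x^{(k)}$, and gives our main result.

**Theorem 4.2.** *For every $\kappa\in(0,1]$ there is a constant $C$ with the following property. Let $m,\ell,\mu,A,b$ satisfy* (2.2), *with the scale fixed with strength $\kappa$. Let $k\ge0$ satisfy $C(k+1)\le\tau^2$, and put*

$$\delta_k\triangleq\big(C(k+1)/\tau^2\big)^{k+1}.$$

*Then $\Xi$ is finite, $\Phi_k$ has a unique maximizer $x^{(k)}$, and under* (2.1):

1. *$\big|\ln\Xi-\Phi_k(x^{(k)})-\frac12\ln s^*\big|\le C+\delta_ks^*$.*
2. *For $\|f\|_\infty\le1$ and $t\ge0$, with $v\triangleq\sum_jx^{(k)}_jf_j^2$ and $T\triangleq1+t+\delta_k^2s^*$,*
$$\Pr\Big(|f\cdot(\nu-x^{(k)})|>C\big(\sqrt{vT}+T\big)\Big)\le2e^{-t}.$$
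3. *$\|\mathbb E\nu-x^{(k)}\|_1\le C(\delta_ks^*+\sqrt{s^*})$.*

The choice $f=\mathbf 1$ determines the unknown number of balls. When $\delta_k^2s^*\le1$, part 2 is, up to the constant, Bernstein's inequality for independent Poisson counts with means $x^{(k)}$.

# 5 Large problems: the limit of concentration

The error $\delta_k$ decreases until $k$ is of order $\tau^2$.

**Corollary 5.1.** *In Theorem 4.2 let $\tau^2\ge eC$, and take $k+1=\lfloor\tau^2/(eC)\rfloor$. Then*

$$\delta_k\le e^{1-\tau^2/(eC)}.$$

*If moreover $\tau^2\ge eC(1+\frac12\ln s^*)$, then with probability at least $1-2e^{-t}$*

$$|\nu_j-x_j^{(k)}|\le C\Big(\sqrt{x_j^{(k)}(2+t+\ln m)}+2+t+\ln m\Big)\quad\text{for all }j.$$

The second statement is concentration in $\ell_\infty$ distance, the kind studied in §5 of [Oik24], with $m$ entering only through its logarithm.

We now keep $\tau$ fixed and let the problem grow. First, no correction can be omitted.

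**Proposition 5.2.** *For every $k\ge0$ there is a $c_k>0$ such that, for all sufficiently large $\tau$, there is a sequence of problems satisfying* (2.2) *and* (2.5) *with $\kappa=1/2$, for which $s^*\to\infty$ and*

$$\Pr\Big(\Big|\sum_j(\nu_j-x_j^{(k)})\Big|\ge c_k\tau^{-2(k+1)}s^*\Big)\to1.$$

For $k=0$, this says that MAXGRENT can miss by a fixed fraction of the sum, and hence by arbitrarily many multiples of $\sqrt{s^*}$.

Second, no estimate of any kind can do much better than Corollary 5.1.

**Theorem 5.3.** *For all sufficiently large $\tau$ there are problems satisfying* (2.2) *and* (2.5) *with $\kappa=1/5$, and with arbitrarily large $s^*$, in which one count $\nu_0$ obeys*

$$\Pr\big(|\nu_0-a|\ge e^{-40\tau^2}s^*\big)\ge\tfrac13\quad\text{for every real }a.$$

Thus, for fixed $\kappa\le1/5$, the best relative accuracy that can be guaranteed in large problems is $e^{-\Theta(\tau^2)}$. A corrected entropy attains accuracy of this form.

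# 6 Examples

**Example 6.1.** In a road network let $\nu_j$ count the vehicles on route $j$. There are $\ell$ counters, with independent errors of standard deviation $\sigma$. Each route passes at least one counter and at most $\rho$ of them, once each. Then (2.2) holds with $\tau^2=\sigma^2/\rho$.

If $s^*\ge\max(1,\ell\sigma^2/\rho^2)$, the vector $\zeta=(\sigma/\rho)\mathbf 1$ gives (2.5) with $\kappa=1/\rho$. So $\delta_k$ depends on $k$, $\sigma$ and $\rho$, and not on the size or shape of the network.

**Example 6.2.** Generalize Example 2.1 by taking $A=I/\tau$, $\mu=\mathbf 1/m$ and $b=\xi_0\tau\mathbf 1$. Let $r_L$ denote $R_L$ in the case $m=\ell=1$, $A=1$. Here $K$ is diagonal and $G$ vanishes on multiples of $\mathbf 1$, so Proposition 2.2(1) gives

$$\frac{\Phi_k(\tau^2\xi\mathbf 1)}{m\tau^2}=-\tfrac12(\xi-\xi_0)^2+\sum_{L\le k}\varepsilon^Lr_L(\xi).\tag{6.1}$$

With $p=\xi/(1+\xi)$, the first terms are

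$$r_1=\tfrac12\ln(1-p),\qquad r_2=-\tfrac1{12}p^2(1-p),\qquad r_3=\tfrac1{48}p^2(1-p)^3(1-5p).$$

For Example 2.1, Laplace's method in the integral for $n!$ gives the limit $y$ of the average count. It equals the mean of the law proportional to $y^ie^{-(i-4)^2/8}/i!$. Table 6.1 compares it with the maximizers of (6.1). This is only a numerical illustration, since $\tau=2$ is far below the range covered by our constants.

| order 0 | order 1 | order 2 | order 3 | true limit |
|---|---|---|---|---|
| 4 | 3.74166 | 3.74013 | 3.74010 | 3.74010 |

**Table 6.1.** The inferred count per column in Example 2.1.

# 7 Conclusion

For equality constraints with Gaussian errors, with the scale fixed and $\tau$ large, concentration survives an unlimited number of categories and constraints down to a relative accuracy $e^{-\Theta(\tau^2)}$. The generalized relative entropy finds the centre only to accuracy $\tau^{-2}$, and each correction gains another factor $\tau^{-2}$.

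Our constants are large, and the best constant in the exponent is open. The results do not cover hard constraints, so they complement those of [Oik24] rather than contain them.

# Appendix A Proofs

**Proof of Proposition 2.2**

1. Under the scaling, $K$ becomes $K/c$. A term of (2.3) is therefore multiplied by $c^{V-E}=c^{1-L}$, and $R_1$ is unchanged.

2. Put $w_i=(I+AX^0A^T)^{-1/2}a_i$. Then $|w_i|^2\le\varepsilon$ and $\sum_ix_i^0w_iw_i^T\preceq I$. Bounding all tensor factors but one by $\varepsilon I$ gives $\sum_ix_i^0(w_iw_i^T)^{\otimes p}\preceq\varepsilon^{p-1}I$ for $p\ge1$. By Cauchy–Schwarz, for $p,q\ge1$ and complex $g$,

$$\Big\|\sum_ix^0_ig_i\,w_i^{\otimes q}(w_i^{\otimes p})^T\Big\|\le\|g\|_\infty\,\varepsilon^{(p+q-2)/2}.\tag{A.1}$$

The case $p=q=1$ shows that on the polydisc the symmetric matrix $W=(I+\sum_i(x_i-x_i^0)w_iw_i^T)^{-1}$ exists and has norm at most 2. Also $K_{ii'}(x)=w_i^TWw_{i'}$. This proves holomorphy, and gives $|\partial_jR_1|=|K_{jj}|/2\le\varepsilon$.

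Let $L\ge2$. Since $\partial_jK_{ii'}=-K_{ij}K_{ji'}$, differentiating the inner sum of (2.3) gives $V+E$ sums. Up to sign, each belongs to a 2-connected graph of rank $L$ with a root $o$, whose label is fixed to $j$ and which carries no factor $x$. The root is either a vertex of $\Gamma$ or a new vertex subdividing an edge.

We write such a sum as a product of operators, following an idea of Mingo and Speicher [MS12]. Choose an edge $e_0$ from $o$ to a vertex $o'$. By the $st$-numbering theorem [LEC67], the vertices of a 2-connected graph can be ordered from $o$ to $o'$ so that every other vertex has both an earlier and a later neighbour. Orient all edges forward except $e_0$, which goes from $o'$ to $o$. Every $v\ne o$ now has $p_v\ge1$ incoming and $q_v\ge1$ outgoing edges.

Start with a tensor product of copies of $w_j$, one for each edge leaving $o$. Visit the other vertices in order. At $v$, apply $W$ to each factor belonging to an incoming edge. Then apply $\sum_ix_iw_i^{\otimes q_v}(w_i^{\otimes p_v})^T$ to those factors, leaving the others alone. At the end only the factor of $e_0$ remains, and pairing it with $Ww_j$ gives the rooted sum. By (A.1), its modulus is at most

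$$2^{E+1}(3/2)^V\varepsilon^{\deg(o)/2+\sum_{v\ne o}(\deg v-2)/2}=2^{E+1}(3/2)^V\varepsilon^L.$$

The sum of $|c(\Gamma)|$ over all graphs with $V$ vertices and $E=V+L-1$ edges is

$$\frac{\binom V2^E}{V!\,E!}\le\frac{e^{V+E}V^{2E}}{V^VE^E}\le e^{V+E}V^{L-1}.$$

Summing over $V$, with $V\le2L$ and $E\le3L$, gives the bound $(C_0L\varepsilon)^L$.

3. For $\|v\|_\infty\le1$, apply Cauchy's estimate to $z\mapsto\partial_iP(x+zx^0v)$ on $|z|\le1/4$. Choosing the phases of $v$ gives $\sum_j|\partial_i\partial_jP(x)|\,x_j^0\le4\Lambda$, which is the first bound. The second follows from Schur's test, because $\nabla^2P$ is symmetric. ∎

**Proof of Lemma 2.3**

At a nonzero $x$ with $x_j=0$, the derivative of $G$ in the direction $e_j$ is $+\infty$. Hence every nonzero maximizer of any $\Phi_k$ is positive. Put $\alpha=A^T\zeta$, so that $\|\alpha\|_\infty\le1$ and $|\alpha\cdot v|\le\sqrt{s^*}\,|Av|$ for all $v$.

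1. Stationarity gives $\ln(\mu/\chi^*)=A^T(Ax^*-b)$. Substituting this in $\Phi_0$ and using Pinsker's inequality,

$$\Delta\triangleq\Phi_0(x^*)-\Phi_0(x)=s\mathcal D(\chi\|\chi^*)+\tfrac12|A(x-x^*)|^2\ge\tfrac s2\|\chi-\chi^*\|_1^2+\tfrac12|A(x-x^*)|^2.$$

Since $\alpha\cdot(x-x^*)=(s-s^*)\,\alpha\cdot\chi^*+s\,\alpha\cdot(\chi-\chi^*)$,

$$\kappa|s-s^*|\le\sqrt{s^*}\,|A(x-x^*)|+s\|\chi-\chi^*\|_1\le\sqrt{2\Delta(s+s^*)}.$$

Therefore

$$\rho\triangleq\|x-x^*\|_1\le|s-s^*|+s\|\chi-\chi^*\|_1\le(2/\kappa)\sqrt{2\Delta(s+s^*)}.$$

If $\rho\ge\kappa s^*/2$, then $s+s^*\le5\rho/\kappa$, and so $\Delta\ge\kappa^3\rho/40=5\gamma\rho$. The case $x=0$ follows by continuity.

2. By part 1 and the Lipschitz bound on $R^{(k)}$, maximizers of $\Phi_k$ exist and lie in $U$.

Let $x\in U$ be positive. Then $\alpha\cdot x\ge\kappa s^*/2$ and $s^*/2\le s\le3s^*/2$. Write $v=cx+v'$ with $\sum_iv_i'=0$. We have

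$$v^TX^{-1}v=c^2s+v'^TX^{-1}v',\qquad H\triangleq-v^T\nabla^2\Phi_0\,v=v'^TX^{-1}v'+|Av|^2.$$

Now $|c|\kappa s^*/2\le|\alpha\cdot v|+|\alpha\cdot v'|\le\sqrt{(s^*+s)H}$, so $c^2s\le15H/\kappa^2$. Hence $-\nabla^2\Phi_0\succeq(\kappa^2/16)X^{-1}$, and

$$-\nabla^2\Phi_k\succeq(\kappa^2/16-4\gamma)X^{-1}\succeq\gamma X^{-1}.$$

For any maximizer $\hat x$, the function $\Phi_k+\gamma\mathcal D(\cdot\|\hat x)$ is thus concave on $U$ and stationary at $\hat x$. This gives the stated inequality, and with it uniqueness. ∎

**Proof of Theorem 3.2**

Write $\omega=\omega_k$. Since $\omega<1$, we have $\Lambda_k\le1$. Completing the square in (3.2) gives, for every $\nu$,

$$e^{-\nu^TQ\nu/2}Z_k(h-Q\nu)\le\exp\sum_ie^{h_i+1}.\tag{A.2}$$

Also $Z_k\ge1$, so $Z_k(h+t\mathbf 1)\to1$ as $t\to-\infty$. Define the positive linear operator

$$(\mathcal T\varphi)(h)=\int_{-\infty}^0\sum_je^{h_j+t-Q_{jj}/2}\,\varphi(h+t\mathbf 1-Qe_j)\,dt.$$

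Integrating Lemma 3.1 along $h+t\mathbf 1$ yields

$$1+e^{-\omega}\mathcal TZ_k\le Z_k\le1+e^\omega\mathcal TZ_k.\tag{A.3}$$

By induction on $n$,

$$\mathcal T^n1=\sum_{\|\nu\|_1=n}\frac{e^{h\cdot\nu-\nu^TQ\nu/2}}{\nu!},\qquad\mathcal T^nZ_k\le\sum_{\|\nu\|_1=n}\frac{e^{h\cdot\nu-\nu^TQ\nu/2}}{\nu!}Z_k(h-Q\nu).$$

In the inductive step, the integral over $t$ gives $1/(n+1)$. This cancels the factor $\sum_j\nu_j'=n+1$ that arises on collecting the terms with $\nu+e_j=\nu'$. For the inequality we also use that $Z_k$ increases in the direction $\mathbf 1$.

By (A.2),

$$\mathcal T^nZ_k(h)\le\exp\Big(\sum_ie^{h_i+1}\Big)\frac{(\sum_ie^{h_i})^n}{n!},$$

so $e^{n\omega}\mathcal T^nZ_k\to0$. Iterating (A.3) therefore gives $Z(h-\omega\mathbf 1)\le Z_k(h)\le Z(h+\omega\mathbf 1)$ for all $h$. Equivalently,

$$Z_k(h-\omega\mathbf 1)\le Z(h)\le Z_k(h+\omega\mathbf 1).$$

Take $h=\ln y+A^Tb$ and multiply by $\exp(-\sum_iy_i-|b|^2/2)$. ∎

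**Proof of Lemma 4.1**

Write $\hat x=x^{(k)}$. Its sum $\hat s$ lies in $[s^*/2,3s^*/2]$. Put $x=\hat x$ in the lower integral (4.1) of order $2k+1$. By Stirling's inequality,

$$\int_0^\infty e^{-\mathcal D(\hat s\|t)}dt=\hat s!\,(e/\hat s)^{\hat s}\ge\sqrt{2\pi\hat s}\ge\sqrt{s^*}.$$

This proves the first bound.

For $\|g\|_\infty\le\gamma/2$ let $\Psi(g)=\max_x(\Phi_{2k+1}(x)+g\cdot x)$. By Lemma 2.3(1), this maximum is attained in $U$. There Lemma 2.3(2) and Proposition 2.2(2) give

$$\Phi_{2k+1}(x)\le M+\beta\|x-\hat x\|_1-\gamma\mathcal D(x\|\hat x).$$

For scalars and $|\theta|\le1$ we have $\max_x(\theta(x-y)-\mathcal D(x\|y))=y(e^\theta-1-\theta)\le y\theta^2$. Apply this in each coordinate, with $\theta=\pm(|g_j|+\beta)/\gamma$. The result is

$$\Psi(g)\le M+g\cdot\hat x+\gamma^{-1}\sum_j\hat x_j(|g_j|+\beta)^2.\tag{A.4}$$

For every $\theta$ we have $\mathcal D(s\|t)\ge\theta s-t(e^\theta-1)$. So the logarithm of the upper integrand in (4.1) is at most

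$$\Psi(f+(\omega-\theta)\mathbf 1)+t(e^\theta-1).$$

Let $\theta_0=\gamma/(8\sqrt{s^*})$. Take $\theta=\theta_0$ for $t\le\hat s$, and $\theta=-\theta_0$ otherwise. Then (A.4) applies, and

$$-\theta\hat s+t(e^\theta-1)\le\hat s\theta_0^2-\theta_0|t-\hat s|/2.$$

Integrating over $t$,

$$\ln\Xi(f)\le M+f\cdot\hat x+\omega\hat s+\hat s\theta_0^2+\gamma^{-1}\sum_j\hat x_j(|f_j|+\omega+\theta_0+\beta)^2+\ln\frac4{\theta_0}.$$

This implies the second bound. ∎

**Proof of Theorem 4.2**

Let $C(k+1)\varepsilon\le1$, with $C\ge2C_1$. Summing geometric series,

$$\Lambda_{2k+1}\le4C_0/C,\qquad\max(\beta,\sqrt\omega)\le(2C_1/C)\,\delta_k.$$

So Lemmas 2.3 and 4.1 apply once $C$ is large in terms of $\kappa$. Since $|M-\Phi_k(x^{(k)})|\le2\beta s^*$, part 1 follows from Lemma 4.1 with $f=0$.

For $\|f\|_\infty\le1$ and $|\theta|\le\gamma/4$, the same lemma gives

$$\ln\mathbb E\,e^{\theta f\cdot(\nu-x^{(k)})}\le C_2(1+\delta_k^2s^*+\theta^2v).\tag{A.5}$$

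Take $\theta=\min(\gamma/4,\sqrt{T/v})$. By Markov's inequality, each of $\pm f\cdot(\nu-x^{(k)})$ exceeds

$$C_2(T/\theta+\theta v)\le C_2(4T/\gamma+2\sqrt{vT})$$

with probability at most $e^{-t}$. This is part 2.

By Jensen's inequality and (A.5), the same quantity with $t=0$ bounds $f\cdot(\mathbb E\nu-x^{(k)})$. Let $f$ be the sign vector of $\mathbb E\nu-x^{(k)}$. Since then $v\le2s^*$ and $T\le2s^*$, part 3 follows. ∎

**Proof of Corollary 5.1**

The choice of $k$ gives $\delta_k\le e^{-(k+1)}\le e^{1-\tau^2/(eC)}$. The second hypothesis then gives $\delta_k^2s^*\le1$. Apply Theorem 4.2(2) to each $f=e_j$, with $t+\ln m$ in place of $t$, and take a union bound. ∎

**Proof of Proposition 5.2**

We use Example 6.2. Each $r_L$ is analytic on $[0,\infty)$ and nonconstant. For $L\ge2$ this is because its leading term at 0 is $(-1)^{L+1}\xi^2/(2(L+1)!)$, which comes from the graph with $V=2$. So we can choose $\xi_0\in[1/4,1]$ with $r_{k+1}'(\xi_0)\ne0$.

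Here $x^*=\tau^2\xi_0\mathbf 1$, and $\zeta=\tau\sqrt{\xi_0}\,\mathbf 1$ gives (2.5) with $\kappa=1/2$. By uniqueness and symmetry, $x^{(k)}=\tau^2\xi_k\mathbf 1$. By (6.1),

$$\xi_k=\xi_0+\sum_{L\le k}\varepsilon^Lr_L'(\xi_k).$$

Subtracting consecutive equations gives, as $\varepsilon\to0$,

$$\xi_{k+1}-\xi_k=\varepsilon^{k+1}r_{k+1}'(\xi_0)(1+O(\varepsilon)).$$

Apply Theorem 4.2(2) at order $k+1$, with $f=\mathbf 1$ and $t=\sqrt m$. With probability tending to 1 as $m\to\infty$, the number of balls is $m\tau^2\xi_{k+1}+O(\varepsilon^{k+2}s^*)+o(m)$. The claim follows. ∎

**Proof of Theorem 5.3**

*The problem.* Put $q=e^{-2\pi^2\tau^2}$ and $N=\lceil q^{-2}\rceil$. Take columns $0,1,\dots,\ell$, with

$$(A\nu-b)_j=\frac{\nu_j-\nu_0/\ell-N}{\tau},\qquad\mu_j=\frac2{3\ell}\quad(1\le j\le\ell),\qquad\mu_0=\tfrac32p(1-p),$$

where $p\in[1/4,2/5]$ will be chosen below. Condition (2.2) holds. With $\lambda=\ln\frac2{3(1-p)}$, the concave function $\Phi_0$ is stationary at

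$$\chi_0^*=p,\qquad\chi_j^*=\frac{1-p}\ell,\qquad s^*=\frac{\ell(N+\tau^2\lambda)}{1-2p}\le6\ell N.$$

The vector $\zeta=\tau\mathbf 1$ gives (2.5) with $\kappa=1/5$.

For large $\tau$, the ratio $x_0^*/(\ell N)$ is close to $1/2$ at $p=1/4$, and close to 2 at $p=2/5$. By Theorem 4.2(2) with $k=0$, the probability of $\nu_0\le\ell(N+\frac12)$ tends to 1 in the first case and to 0 in the second, as $\ell\to\infty$. This probability is continuous in $p$, because $\Xi$ is a convergent power series in $\mu_0$ with positive coefficients. For each large $\ell$ we choose $p$ to make it $1/2$.

*A gap in the distribution.* Write $\operatorname{Po}(n;y)=e^{-y}y^n/n!$, taken to be zero for $n<0$. The part of $\Xi$ with $\nu_0=\ell(N+z)$ equals $(3\mu_0)^{\nu_0}I(z)$, where

$$I(z)=\int_0^\infty\operatorname{Po}(\nu_0;t/3)\,H\Big(z,\frac{2t}{3\ell}\Big)^\ell dt,\qquad H(z,y)=\sum_{i\in\mathbb Z}\operatorname{Po}(2N+i;y)\,e^{-(i-z)^2/2\tau^2}.$$

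With $p_*=\operatorname{Po}(2N;2N)$, we have for all $i$ and $y$

$$\operatorname{Po}(2N+i;y)\le p_*(1+i^2/N),\qquad\operatorname{Po}(2N+i;2N)\ge p_*(1-i^2/N).$$

The second bound follows from the ratios of successive terms. The first follows from three facts: $\operatorname{Po}(n;y)\le\operatorname{Po}(n;n)$; the ratio $\operatorname{Po}(n;n)/\operatorname{Po}(n+1;n+1)$ lies in $[1,e^{1/(2n)}]$; and, for $i<-N$, the bound $p_*\ge1/(e\sqrt{2N})$.

By Poisson summation,

$$\sum_ie^{-(i-z)^2/2\tau^2}=\sqrt{2\pi}\,\tau\big(1+2q\cos2\pi z+O(q^4)\big).$$

Hence, with $H_0=\sqrt{2\pi}\,\tau p_*$,

$$\begin{aligned}H(z,y)&\le H_0(1+O(\tau^2q^2))&&\text{for }z\in[\tfrac14,\tfrac34]\text{ and all }y,\\ H(z,2N)&\ge H_0(1+2q-O(\tau^2q^2))&&\text{for }z\in\{0,1\}.\end{aligned}$$

To bound $I(z)$ from above we use $\int_0^\infty\operatorname{Po}(\nu_0;t/3)\,dt=3$. To bound it from below, note that its integrand is $e^{-t}$ times an increasing function. So $I(z)$ is at least the value of the integrand at $t=3\ell N$. For $z\in\{0,1\}$ we also have $\operatorname{Po}(\nu_0;\ell N)\ge e^{-\ell/N}/(e\sqrt{\ell N})$. For large $\tau$ and $z\in[\frac14,\frac34]$, these bounds give

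$$I(z)\le3e\sqrt{\ell N}\,e^{-q\ell}\min(I(0),I(1)).$$

The factor $(3\mu_0)^{\nu_0}$ is monotone in $z$, and at most $\ell$ values of $\nu_0$ have $z\in[\frac14,\frac34]$. Their total probability therefore tends to 0 as $\ell\to\infty$, uniformly in $p$.

For large $\ell$, each of the events $z<\frac14$ and $z>\frac34$ thus has probability at least $1/3$. For any real $a$, one of them forces

$$|\nu_0-a|\ge\ell/4\ge s^*/(24N)\ge e^{-40\tau^2}s^*,$$

where the last step uses $4\pi^2<40$. ∎

# Appendix B Proof of Lemma 3.1

We attach a complex factor $z^L$ to $R_L$. In §B.1 we define an error that is holomorphic and bounded on a large disc in $z$. In §B.2 we show that it vanishes to order $k+1$ at $z=0$. In §B.3 we identify its value at $z=1$ with the error in (3.1).

## B.1 The error on a complex disc

Fix a real $x>0$ and an index $j$. Let $\varrho=1/(C_1(k+1)\varepsilon)>1$, and for $|z|<\varrho$ put $P_z=\sum_{L\le k}z^LR_L$. The constant $\Lambda$ of Proposition 2.2(3) is then at most $\sum_{L\ge1}100^{-L}<1/50$.

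For $\theta\in[0,1]$ consider the following equation for $u\in\mathbb C^m$:

$$u+QX(e^u-\mathbf 1)=-\theta zQe_j+\Delta(u),\qquad\Delta(u)\triangleq\nabla P_z(xe^u)-\nabla P_z(x).\tag{B.1}$$

With $K=K(x)$ we have $(I+QX)^{-1}=I-KX$. So (B.1) is equivalent to

$$u=\Theta(u)\triangleq-\theta zKe_j-KX(e^u-\mathbf 1-u)+(I-KX)\Delta(u).\tag{B.2}$$

We use the norm

$$\|u\|\triangleq\max\Big(\|u\|_\infty,\ \Big(\varepsilon\sum_ix_i|u_i|^2\Big)^{1/2}\Big).$$

Take the vectors $w_i$ of Appendix A with $x^0=x$, so that $K_{ii'}=w_i\cdot w_{i'}$. For any $\varphi$, the vector $(w_i\cdot\varphi)_i$ has norm at most $\sqrt\varepsilon\,|\varphi|$. Also $|\sum_ix_iv_iw_i|^2\le\sum_ix_i|v_i|^2$. Hence

$$\|Ke_j\|\le\varepsilon,\qquad\|KXv\|\le\|v\|.$$

On the ball $\|u\|\le1/8$ we have $\|e^u-\mathbf 1\|_\infty\le1/7$. So $e^u-\mathbf 1-u$ is $\frac17$-Lipschitz there. The derivative of $\Delta$ is $\nabla^2P_z(xe^u)X\operatorname{diag}(e^u)$. By Proposition 2.2(3), its norm is at most $\frac4{50}\cdot\frac87<\frac1{10}$.

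Thus $\Theta$ has Lipschitz constant at most $\frac17+\frac2{10}<\frac12$ on the ball, and $\|\Theta(0)\|\le|z|\varepsilon\le\frac1{100}$. It follows that $\Theta$ has a unique fixed point $u(\theta,z)$ in the ball. As a uniform limit of iterates, $u$ is continuous in $\theta$, holomorphic in $z$, and real for real $z$. It vanishes at $z=0$.

Define

$$r(z)\triangleq\int_0^1\big(u_j-\partial_jP_z(xe^u)\big)\,d\theta.\tag{B.3}$$

This function is holomorphic on $|z|<\varrho$, where $|r|\le\frac18+\frac1{50}<1$. The $j$th component of (B.1) gives a second expression for it:

$$r(z)=-\partial_jP_z(x)-\tfrac z2Q_{jj}+(Qx)_j-\int_0^1\big(Q(xe^u)\big)_j\,d\theta.\tag{B.4}$$

## B.2 The first $k+1$ coefficients vanish

Since $u=O(z)$ and $P_z=O(z)$, equation (B.2) determines each Taylor coefficient of $u$ in $z$ from the earlier ones. These coefficients are polynomials in $\theta$, $x$ and the entries of $K(x)$. The coefficients of $r$ are therefore rational functions of $x$, regular at $x=0$.

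The coefficients of $z^0,\dots,z^k$ do not change if $P_z$ is replaced by the formal series $\sum_{L\ge1}z^LR_L$. So it suffices to prove that, after this replacement, $r=0$ as a formal power series in $x$ and $z$. No convergence is involved in the rest of this subsection.

We use Mayer's two theorems, in their form for finitely many species [JTTU14]. Let $\mathcal Z$ be the grand partition function with activities $y_i$ and pair factors $1+f_{ii'}$.

- The series $\ln\mathcal Z$ is the sum, over connected simple graphs on $\{1,\dots,V\}$ with $V\ge1$, of
$$\frac1{V!}\sum_{i_1,\dots,i_V}\prod_vy_{i_v}\prod_{\text{edges }uv}f_{i_ui_v}.$$
- The densities $\rho_i=y_i\partial_i\ln\mathcal Z$ satisfy $\rho_i=y_i\exp\partial_i\mathcal B(\rho)$. Here $\mathcal B(\rho)$ is the same sum, restricted to 2-connected graphs and with $\rho$ in place of $y$.

Apply these with activities $y_i/z$ and $f_{ii'}=e^{-zQ_{ii'}}-1$, so that

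$$\mathcal Z(y)=\sum_\nu\frac{(y/z)^\nu}{\nu!}\exp\Big(-\frac z2\Big(\nu^TQ\nu-\sum_iQ_{ii}\nu_i\Big)\Big).$$

Expanding each $f$ in powers of $z$ turns simple graphs into multigraphs with the weights $c(\Gamma)$. In $F=z\ln\mathcal Z$, a connected graph carries $z$ to the power of its rank, so $F$ is a power series in $y$ and $z$. The variables $x_i=y_i\partial_iF$ satisfy the invertible relation

$$x=y\,e^{\nabla B(x)},\qquad B(x)=\sum_{\Gamma\ \text{2-connected}}z^{E-V+1}c(\Gamma)\sum_{i_1,\dots,i_V}\prod_vx_{i_v}\prod_{u<v}Q_{i_ui_v}^{e_{uv}}.\tag{B.5}$$

We sort $B$ by rank, as in the classical chain summation [Mee58], [Abe59].

- Rank 0 is the single edge, which gives $-\frac12x^TQx$.
- Rank 1 consists of the cycles, which give $\sum_{V\ge2}\frac{(-1)^V}{2V}\operatorname{tr}(XQ)^V=R_1+\frac12\operatorname{tr}XQ$.
- The 2-connected graphs of rank $L\ge2$ are exactly the subdivisions of the graphs in $\mathcal G_L$. Summing over the subdivisions of an edge replaces $-Q$ by $-Q+QXQ-\dots=-K$, so these graphs give $R_L$.

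In the last case the weights agree by orbit counting. The sum of $|c(\Gamma)|$ over an isomorphism class is $1/|\operatorname{Aut}\Gamma|$, where automorphisms act on vertices and edges. The automorphisms of a subdivision are those of the original graph that preserve the lengths of the edges. Thus

$$B(x)=-\tfrac12x^TQx+\tfrac z2\operatorname{tr}XQ+P_z(x).\tag{B.6}$$

Let $x(\theta)$ correspond to $ye^{-\theta zQe_j}$ in the way that $x$ corresponds to $y$. By (B.5), $x(\theta)=xe^u$, where

$$u=-\theta zQe_j+\nabla B(x(\theta))-\nabla B(x).$$

This series vanishes at $z=0$, and by (B.6) it solves (B.1). It is therefore the series determined by (B.2).

Adding one ball gives $z\,\partial_j\mathcal Z(y)=\mathcal Z(ye^{-zQe_j})$. Divide by $\mathcal Z(y)$ and take logarithms:

$$\partial_jB(x)=\ln\frac{x_j}{y_j}=\frac{F(ye^{-zQe_j})-F(y)}z=-\int_0^1(Qx(\theta))_j\,d\theta.$$

By (B.4) and (B.6), this says that $r=0$, as required.

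Returning to the truncated $P_z$, we have shown that $r(z)=O(z^{k+1})$. Schwarz's lemma on the disc $|z|<\varrho$ gives

$$|r(1)|\le\varrho^{-(k+1)}=\omega_k.\tag{B.7}$$

## B.3 The value $z=1$

Since $4\Lambda_k<1$, the function maximized in (3.2) has a negative definite Hessian for $x>0$. It tends to $-\infty$ at infinity, and it has infinite inward derivatives on the boundary of the orthant. Its unique maximizer $x=x(h)$ is therefore positive, and is characterized by

$$h=\ln x+Qx-\nabla R^{(k)}(x).\tag{B.8}$$

By the inverse function theorem, $x(h)$ is smooth, and $\nabla\ln Z_k(h)=x(h)$.

Apply §B.1 at $x=x(h)$. Comparing (B.1) at $z=1$ with (B.8) shows that $xe^{u(\theta,1)}=x(h-\theta Qe_j)$. Hence

$$\ln\frac{Z_k(h-Qe_j)}{Z_k(h)}=-\int_0^1\big(Q(xe^u)\big)_j\,d\theta.$$

Using $\partial_jZ_k=x_jZ_k$, then (B.8) and (B.4), we obtain

$$\ln\frac{e^{h_j-Q_{jj}/2}Z_k(h-Qe_j)}{\partial_jZ_k(h)}=r(1).$$

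The lemma follows from (B.7). ∎
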